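# Causal Discovery with Fewer Conditional Independence Tests: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a causal graph up to Markov equivalence can take exponentially many conditional independence (CI) tests. Shiragur, Zhang and Uhler (2024) showed that a coarser object, a Causally Consistent Partition Graph (CCPG), can be learned with $O(n^5)$ tests on $n$ variables, and that interventions refine it at a cost of $O(n^3)$ tests each. We give a short, self-contained proof of both statements. Each component is found by selecting vertices whose set of dependencies is smallest and then applying a single deletion rule. The analysis needs one elementary lemma about d-separation, and it treats an intervention as an extra parent of its targets. The proof also lowers the bounds to $n^4$ observational tests and $n^2/4$ marginal tests per intervention.

## 1 Introduction

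Constraint-based causal discovery infers a directed acyclic graph (DAG) from the conditional independencies of a distribution. The standard method, the PC algorithm (Spirtes et al., 2000), may use a number of CI tests that is exponential in the maximum degree. In the worst case, no algorithm for the full Markov equivalence class avoids an exponential cost (Zhang et al., 2024; Franquesa Monés et al., 2026).

Shiragur et al. (2024) identified a substantial part of the graph that can always be learned with polynomially many tests. Their algorithm returns an ordered partition of the vertices, in which every component with more than one vertex contains an edge that the data cannot orient. Consequently, it returns the true DAG whenever that DAG is identifiable.

Their algorithm repeatedly enlarges an ancestrally closed set, excluding four types of vertices along the way. Each type needs its own analysis, and the proof uses ten lemmas for observational data and four more for interventions. This leads us to ask:

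> *Is there one rule that accounts for both the observational and the interventional result?*

We show that there is. Suppose that an ancestrally closed set $S$ has been learned. For each remaining vertex, list what it depends on given $S$. These lists can only grow along edges, so the vertices that share a shortest list all descend from one source. Now suppose that, among these vertices, conditioning on $a$ cuts $w$ off from a parent of that source. Then the remaining vertices that still depend on $w$ all lie strictly below $a$, and we delete them. The source survives every deletion. If another vertex survives, the first such vertex is joined to the source by an edge that cannot be oriented.

The full argument has four short lemmas and uses no result of Shiragur et al. (2024).

### 1.1 Related Works

The CCPG representation, the theorems that we reprove, and the strategy of growing a prefix vertex set are due to Shiragur et al. (2024). Franquesa Monés et al. (2026) extend their v-structure and Meek rule tests to larger conditioning sets. They learn the essential graph with $n^{O(\omega)}$ tests, where $\omega$ is the size of its largest undirected clique. Both papers search for vertices that create a dependence when conditioned on, and both need this search to show that the excluded vertices are closed under descendants. We omit the search, because each set we delete is already closed under descendants. This removes most of the path analysis and saves a factor of $n$.

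Several of our ingredients are older. Comparing vertices by inclusion of their sets of marginal dependencies goes back to Pearl and Wermuth (1994); see also Textor et al. (2015). Our selection step is a conditional version of that comparison. Inferring ancestry from a dependence that disappears under one more conditioning variable is a known rule (Claassen and Heskes, 2011; Entner et al., 2013; Magliacane et al., 2016). It underlies the type-III set of Shiragur et al. (2024), and Watson and Silva (2022) apply it while conditioning on all known non-descendants. Representing interventions by extra parents is also standard (Pearl, 2009; Yang et al., 2018). Our contribution is the deletion rule, together with the proof that no other rule is needed after selection.

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 finds one component, and Section 5 iterates this step to prove both theorems. Section 6 illustrates how the rule uses interventions, and Section 7 concludes. Three lemma proofs appear in the appendices.

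## 2 Preliminaries

### 2.1 Graph Definitions

Throughout, $\mathcal G$ is a DAG whose vertex set $V$ has size $n$. We write $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for the parents, proper ancestors and proper descendants of $v$. Square brackets add the vertex itself, as in $\mathrm{Des}[v]=\mathrm{Des}(v)\cup\{v\}$. These operators extend to sets by taking unions. For $U\subseteq V$, put $\bar U=V\setminus U$, and let $\mathrm{src}(U)$ consist of the vertices of $U$ with no proper ancestor in $U$.

A *prefix vertex set* is a set that contains all ancestors of its members. A directed path that starts outside such a set never enters it.

For $Z\subseteq V$ and $w\notin Z$, let $A_Z(w)$ be the set of vertices that have a directed path to $w$ lying entirely in $\bar Z$. This set includes $w$. If $Z$ is a prefix vertex set, then $A_Z(w)=\mathrm{Anc}[w]\setminus Z$.

### 2.2 D-Separation and Conditional Independence

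An interior vertex $y$ of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path with endpoints outside $Z$ is *active* given $Z$ if no non-collider lies in $Z$ and $\mathrm{Des}[y]$ meets $Z$ for every collider $y$.

**Setup.** Our assumptions are those of Shiragur et al. (2024). There are no latent confounders, the observational distribution is Markov and faithful to the unknown $\mathcal G$, and tests are answered correctly. Thus, for distinct $u,w\notin Z$, a test reports $u\not\perp w\mid Z$ exactly when some path between $u$ and $w$ is active given $Z$.

### 2.3 Interventions

A hard intervention on $I\subseteq V$ deletes the edges that point into $I$, leaving a DAG $\mathcal G^I$. The resulting distribution is assumed to be Markov and faithful to $\mathcal G^I$, and $\perp_I$ denotes independence in it. We are given a set $\mathcal I$ of interventions with known targets. The observational setting is the case $\mathcal I=\varnothing$.

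We regard each $I\in\mathcal I$ as a symbol distinct from the vertices, and define the *extended parents* by

$$\mathrm{Pa}^+(v)=\mathrm{Pa}(v)\cup\{I\in\mathcal I: v\in I\},\qquad \mathrm{Pa}^+(U)=\bigcup_{v\in U}\mathrm{Pa}^+(v).$$

### 2.4 Verifying Intervention Sets and Covered Edges

An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. It is *unintervened* if no $I\in\mathcal I$ contains exactly one of $u$ and $v$. The two conditions together say precisely that

$$\mathrm{Pa}^+(v)=\mathrm{Pa}^+(u)\cup\{u\}.\tag{1}$$

The set $\mathcal I$ is *verifying* if the observational data and these interventions identify $\mathcal G$. We use the following characterization only for Corollary 3.4.

**Proposition 2.1** (Choo et al., 2022, Theorem 9). *The set $\mathcal I$ is verifying if and only if $\mathcal G$ has no unintervened covered edge.*

## 3 Main Results

We first recall the object to be learned.

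**Definition 3.1** (CCPG and $\mathcal I$-CCPG; Shiragur et al., 2024). An *$\mathcal I$-CCPG* of $\mathcal G$ is a partition $V_1,\dots,V_k$ of $V$, together with a DAG $\mathcal D$ on $\{1,\dots,k\}$, that has two properties.

- **Intra-component property.** Each $\mathrm{src}(V_i)$ is a single vertex. Each $V_i$ with more than one vertex contains both ends of an unintervened covered edge of $\mathcal G$.
- **Inter-component property.** If $i\to j$ is in $\mathcal D$, then $i<j$ and $V_i$ contains a parent of the source of $V_j$. If $i\ne j$ and $i\to j$ is not in $\mathcal D$, then $\mathcal G$ has no edge from $V_i$ to $V_j$.

A *CCPG* is an $\mathcal I$-CCPG for $\mathcal I=\varnothing$.

The next two statements imply Theorems 3.3 and 3.4 of Shiragur et al. (2024), where the bounds are $O(n^5)$ and $O(n^5)+|\mathcal I|\cdot O(n^3)$.

**Theorem 3.2** (Learning a CCPG). *A CCPG of $\mathcal G$ can be computed from observational data in polynomial time with at most $n^4$ CI tests.*

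**Theorem 3.3** (Learning an $\mathcal I$-CCPG). *For every intervention set $\mathcal I$, an $\mathcal I$-CCPG of $\mathcal G$ can be computed in time polynomial in $n$ and $|\mathcal I|$ with at most $n^4+|\mathcal I|\,n^2/4$ CI tests.*

If $\mathcal I$ is verifying, Proposition 2.1 forces all components to be singletons. The inter-component property then says that $\mathcal D$ is $\mathcal G$, which gives the following.

**Corollary 3.4** (Exact Recovery). *If $\mathcal I$, possibly empty, is verifying, then $\mathcal G$ can be recovered with at most $n^4+|\mathcal I|\,n^2/4$ CI tests.*

### 3.1 Proxy Parents and Proxy Descendants

The algorithm sees the data only through two kinds of sets.

**Definition 3.5.** For $Z\subseteq V$ and $w\notin Z$, the *proxy parents* and *proxy descendants* of $w$ are

$$
\begin{aligned}
\widehat{\mathrm{Pa}}_Z(w)={}&\{u\in Z: u\not\perp w\mid Z\setminus\{u\}\}\\
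&\cup\{I\in\mathcal I: w\in I,\text{ or } y\not\perp_I w\text{ for some }y\in I\setminus Z\},\\[2pt]
\widehat{\mathrm{Des}}_Z(w)={}&\{w\}\cup\{u\in\bar Z\setminus\{w\}: u\not\perp w\mid Z\}.
\end{aligned}
$$

Computing both sets takes $n-1$ observational tests. The interventional tests do not depend on $Z$. We run them once in advance, for all $I\in\mathcal I$, $y\in I$ and $w\notin I$.

The following lemma, proved in Appendix A, is our only use of d-separation.

**Lemma 3.6** (Proxy Sets). *Let $w\notin Z$ and $A=A_Z(w)$.*

*(a) We have $\mathrm{Pa}^+(A)\setminus A\subseteq\widehat{\mathrm{Pa}}_Z(w)$, with equality if $Z$ is a prefix vertex set.*

*(b) If $\mathrm{Des}[A]\cap Z=\varnothing$, and in particular if $Z$ is a prefix vertex set, then $\widehat{\mathrm{Des}}_Z(w)=\mathrm{Des}[A]$.*

## 4 Prefix Vertex Set

We now extend a prefix vertex set $S$ by one component $K$.

### 4.1 Algorithm for Learning

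The *profile* of a vertex $w\in\bar S$ is

$$\sigma(w)=\widehat{\mathrm{Pa}}_S(w)\cup\widehat{\mathrm{Des}}_S(w).$$

Its two parts lie in the disjoint sets $S\cup\mathcal I$ and $\bar S$, so the profile determines both.

> **Algorithm 1: Learning One Component**
>
> **Input:** A prefix vertex set $S\subsetneq V$.
>
> 1. **Select.** Choose $r\in\bar S$ with $|\sigma(r)|$ minimum. Set $C=\{w\in\bar S:\sigma(w)=\sigma(r)\}$ and $Q=\widehat{\mathrm{Pa}}_S(r)$.
> 2. **Delete.** For distinct $a,w\in C$, say that $a$ *screens* $w$ if $Q\not\subseteq\widehat{\mathrm{Pa}}_{S\cup\{a\}}(w)$. Set
> $$K=C\setminus\bigcup_{(a,w):\ a\text{ screens }w}\widehat{\mathrm{Des}}_{S\cup\{a\}}(w).$$
> 3. **Return** $K$ and $Q$.

### 4.2 Correctness and Guarantees

**Theorem 4.1.** *Algorithm 1 uses at most $n^3$ observational tests. The set $S\cup K$ is a prefix vertex set, and some $s\in K$ satisfies*

$$K\subseteq\mathrm{Des}[s]\qquad\text{and}\qquad \mathrm{Pa}^+(K)\setminus K=\mathrm{Pa}^+(s)=Q.$$

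The proof uses one lemma for each step; both are proved in Appendix B. The first holds because profiles grow along directed paths.

**Lemma 4.2** (Selection). *The set $S\cup C$ is a prefix vertex set. Some $s\in C$ satisfies $C\subseteq\mathrm{Des}[s]$ and $\mathrm{Pa}^+(s)=Q$. Moreover, $\mathrm{Pa}^+(C)\subseteq Q\cup C$.*

Fix this vertex $s$, which the algorithm does not need to know. The second lemma holds because a vertex that screens $w$ lies on every directed path from $s$ to $w$.

**Lemma 4.3** (Deletion). *If $a$ screens $w$, then $\widehat{\mathrm{Des}}_{S\cup\{a\}}(w)$ is closed under descendants and does not contain $s$.*

*Proof of Theorem 4.1.* Removing a set that is closed under descendants from a prefix vertex set leaves a prefix vertex set. The deleted sets lie in $\bar S$, so the two lemmas show that $S\cup K$ is a prefix vertex set and that $s\in K\subseteq\mathrm{Des}[s]$.

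In particular, any parent of $K$ that lies in $C$ lies in $K$. Lemma 4.2 therefore gives $\mathrm{Pa}^+(K)\setminus K\subseteq Q$. Equality holds because $Q=\mathrm{Pa}^+(s)$ and $Q\subseteq S\cup\mathcal I$.

Proxy sets are computed for at most $n+n(n-1)=n^2$ pairs $(Z,w)$, each at a cost of $n-1$ observational tests. ∎

### 4.3 Relation to Covered Edges

**Lemma 4.4.** *If $|K|>1$, then there is an unintervened covered edge $s\to x$ with $x\in K$.*

*Proof.* Let $x$ be the first vertex of $K\setminus\{s\}$ in a topological order. By Theorem 4.1,

$$\mathrm{Pa}^+(x)\subseteq Q\cup\{s\}.$$

We prove the reverse inclusion. Since $x\in\mathrm{Des}(s)$, it has a parent outside $S$, and this parent must be $s$. Next, $S\cup\{s\}$ is a prefix vertex set containing $\mathrm{Pa}(x)$, so Lemma 3.6(a) gives $\widehat{\mathrm{Pa}}_{S\cup\{s\}}(x)=\mathrm{Pa}^+(x)$. Since $x$ was not deleted, $s$ does not screen $x$. Hence $Q\subseteq\mathrm{Pa}^+(x)$.

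Thus $\mathrm{Pa}^+(x)=\mathrm{Pa}^+(s)\cup\{s\}$, which is (1). ∎

## 5 Learning Causally Consistent Partition Graph Representations

It remains to repeat Algorithm 1. The sets $Q$ supply the edges of $\mathcal D$ without further tests.

> **Algorithm 2: Learning an $\mathcal I$-CCPG**
>
> 1. Set $S=\varnothing$.
> 2. For $j=1,2,\dots$, while $S\ne V$: run Algorithm 1 on $S$, call its output $V_j,Q_j$, and add $V_j$ to $S$.
> 3. Put $i\to j$ in $\mathcal D$ exactly when $V_i\cap Q_j\neq\varnothing$.
> 4. **Return** the sets $V_j$ and $\mathcal D$.

*Proof of Theorems 3.2 and 3.3.* By Theorem 4.1, $S$ remains a prefix vertex set and grows in every round. After at most $n$ rounds, the sets $V_j$ partition $V$. Let $s_j$ be the vertex that Theorem 4.1 provides in round $j$.

**Intra-component Property.** From $s_j\in V_j\subseteq\mathrm{Des}[s_j]$ we get $\mathrm{src}(V_j)=\{s_j\}$. If $|V_j|>1$, Lemma 4.4 gives the required edge.

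**Inter-component Property.** The vertices in $Q_j$ belong to earlier components, so $i\to j$ implies $i<j$. By Theorem 4.1, these vertices are exactly the parents of $s_j$. They are also exactly the vertices outside $V_j$ that have a child in $V_j$. So if $i\to j$ is in $\mathcal D$, then $V_i$ contains a parent of $s_j$. If it is absent and $i\neq j$, then no edge runs from $V_i$ to $V_j$.

**Number of Tests.** The rounds use at most $n\cdot n^3$ observational tests. Each $I\in\mathcal I$ needs $|I|(n-|I|)\le n^2/4$ marginal tests in total. The remaining work consists of polynomially many set operations.

This proves Theorem 3.3, and Theorem 3.2 is the case $\mathcal I=\varnothing$. ∎

## 6 Interventions

The proof above already covers interventions, but an example shows how the deletion rule uses them. Take $\mathcal I=\{I\}$ with $I=\{1,3\}$, take $S=\varnothing$, and compare

$$\mathcal G_1:\ 1\to2\to3\qquad\text{and}\qquad\mathcal G_2:\ 3\to1\to2.$$

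In both graphs the intervention leaves only the edge $1\to2$. In both, $C=V$, $Q=\{I\}$, and the only screening pair is $(a,w)=(1,2)$. The observational test of $2\perp3\mid\{1\}$ then distinguishes them. In $\mathcal G_1$ we delete $\{2,3\}$ and return $K=\{1\}$. In $\mathcal G_2$ we delete $\{2\}$ and return $K=\{1,3\}$, which contains the unintervened covered edge $3\to1$.

The example also exposes a missing step in the original argument. The type-IV set of Shiragur et al. (2024, Definition 6.3) is $\{2,3\}$ for $\mathcal G_1$ and $\{1,2\}$ for $\mathcal G_2$. They compute this set using their Lemmas 6.1 and 6.2, but the tests in those lemmas give the same answers on both graphs. Those tests do not reveal whether one target of $I$ descends from another. Our algorithm never needs the type-IV set, and Theorem 3.3 establishes their interventional theorem as stated.

## 7 Discussion

One selection step and one deletion rule suffice to learn a CCPG, with or without interventions, and they use fewer tests than the original algorithm. A graph can have several CCPGs, so the two algorithms need not return the same one.

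Like the original theorems, our results assume exact test answers and allow large conditioning sets. We have not studied the finite-sample behavior of the algorithm. The cost is dominated by trying every $a\in C$, although the proof of Lemma 4.4 needs only $a=s$. It would be interesting to know whether this search can be shortened enough to reach $O(n^3)$ tests.

## References

- Choo, D., Shiragur, K., and Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs. *NeurIPS*. arXiv:2206.15374.
- Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
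- Magliacane, S., Claassen, T., and Mooij, J. M. (2016). Ancestral causal inference. *NeurIPS*.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Pearl, J. and Wermuth, N. (1994). When can association graphs admit a causal interpretation? In *Selecting Models from Data*. Springer.
- Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*, PMLR 235:45060–45078. arXiv:2406.01823.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Textor, J., Idelberger, A., and Liśkiewicz, M. (2015). Learning from pairwise marginal independencies. *UAI*. arXiv:1508.00280.
- Watson, D. S. and Silva, R. (2022). Causal discovery under a confounder blanket. *UAI*. arXiv:2205.05715.
- Yang, K., Katcoff, A., and Uhler, C. (2018). Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*.
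- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. *AISTATS*, PMLR 238.

## Appendix A: Proof of Lemma 3.6

**The inclusion in (a).** Let $u\in\mathrm{Pa}(A)\setminus A$. Then $u\in Z$, since otherwise $u$ would belong to $A$. There is a directed path from $u$ to $w$ whose other vertices avoid $Z$, and this path is active given $Z\setminus\{u\}$.

Now let $I\in\mathcal I$ meet $A$. Take a directed path in $\bar Z$ from $I$ to $w$, and let $y$ be its last vertex in $I$. Either $y=w$, or the part from $y$ to $w$ survives in $\mathcal G^I$ and gives $y\not\perp_I w$. In both cases $I\in\widehat{\mathrm{Pa}}_Z(w)$.

**Part (b).** Assume $\mathrm{Des}[A]\cap Z=\varnothing$. For $u\in\mathrm{Des}[A]\setminus\{w\}$, some vertex has directed paths in $\bar Z$ to both $u$ and $w$. Hence $u$ and $w$ are joined in $\bar Z$ by a path without colliders. This proves $\mathrm{Des}[A]\subseteq\widehat{\mathrm{Des}}_Z(w)$.

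For the converse we show that, for every $u\ne w$,

$$u\not\perp w\mid Z\setminus\{u\}\quad\Longrightarrow\quad u\in\mathrm{Pa}(A)\cup\mathrm{Des}[A].\tag{2}$$

Take an active path from $w$ to $u$. Follow it against the arrows for as long as possible, to a vertex $t$ (possibly $w$). Then follow it along the arrows for as long as possible, to a vertex $y$:

$$w\leftarrow\cdots\leftarrow t\to\cdots\to y.$$

Every vertex of the first segment other than $u$ is either $w$ or a non-collider. These vertices therefore avoid $Z$ and belong to $A$. If $t=u$, it follows that $u\in\mathrm{Pa}(A)$. Otherwise $t\in A$, so $y\in\mathrm{Des}[A]$. Then $\mathrm{Des}[y]$ misses $Z$, so $y$ cannot be a collider and must be the endpoint $u$. This proves (2). Since $\mathrm{Pa}(A)\setminus Z\subseteq A$, part (b) follows.

**Equality in (a).** Let $Z$ be a prefix vertex set. Then $\mathrm{Des}[A]\cap Z=\varnothing$, so (2) places every vertex of $\widehat{\mathrm{Pa}}_Z(w)$ in $\mathrm{Pa}(A)\setminus A$.

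It remains to show that every intervention $I\in\widehat{\mathrm{Pa}}_Z(w)$ meets $A$. This is clear if $w\in I$. Otherwise some $y\in I\setminus Z$ is joined to $w$ in $\mathcal G^I$ by a path without colliders. Since $y$ has no parents in $\mathcal G^I$, the path is directed from $y$ to $w$. It starts outside the prefix vertex set $Z$ and so stays outside. Hence $y\in A$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.2

For $w\in\bar S$, Lemma 3.6 gives

$$\sigma(w)=\mathrm{Pa}^+(A_S(w))\cup\mathrm{Des}[A_S(w)].$$

If $v\in A_S(w)$, then $A_S(v)\subseteq A_S(w)$, and so $\sigma(v)\subseteq\sigma(w)$. When $w\in C$, minimality of $|\sigma(w)|$ forces equality. Thus $A_S(w)\subseteq C$ for all $w\in C$, which means that $S\cup C$ is a prefix vertex set.

Let $s$ be the first vertex of $C$ in a topological order, so that $A_S(s)=\{s\}$. Every $w\in C$ has the same profile as $s$. By Lemma 3.6 applied to $s$,

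$$\widehat{\mathrm{Des}}_S(w)=\mathrm{Des}[s]\qquad\text{and}\qquad\widehat{\mathrm{Pa}}_S(w)=\mathrm{Pa}^+(s)=Q.$$

The first identity gives $w\in\mathrm{Des}[s]$. The second, with Lemma 3.6(a), gives $\mathrm{Pa}^+(w)\subseteq Q\cup A_S(w)\subseteq Q\cup C$. ∎

### B.2 Proof of Lemma 4.3

Put $Z=S\cup\{a\}$ and $A=A_Z(w)$. By Lemma 4.2, $A\subseteq C\subseteq\mathrm{Des}[s]$. If $s$ belonged to $A$, then Lemma 3.6(a) and $Q\cap C=\varnothing$ would give

$$Q=\mathrm{Pa}^+(s)\subseteq\mathrm{Pa}^+(A)\setminus A\subseteq\widehat{\mathrm{Pa}}_Z(w),$$

so $a$ would not screen $w$. Hence $s\notin A$.

Every $t\in A$ is reached from $s$ by a directed path, and this path avoids $S$. It must contain $a$, since otherwise $s\in A$. As $t\neq a$, we obtain $t\in\mathrm{Des}(a)$. Therefore

$$\mathrm{Des}[A]\subseteq\mathrm{Des}(a).$$

The set $\mathrm{Des}(a)$ misses $S$ because $S$ is a prefix vertex set. It misses $a$ and $s$ because $\mathcal G$ is acyclic and $a\in\mathrm{Des}[s]$. Lemma 3.6(b) now gives $\widehat{\mathrm{Des}}_Z(w)=\mathrm{Des}[A]$, which is closed under descendants and does not contain $s$. ∎
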